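# Stopping beats relaxing: singular value thresholding under worst-case noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study matrix completion when the observed entries are corrupted by an arbitrary perturbation of norm at most $\delta$. We prove that dual gradient descent, that is, the unmodified singular value thresholding algorithm, has error $O(\delta)$ when it is stopped by the discrepancy principle. The bound holds at every noise level, and its constant does not depend on the dimension. No tuning of the corresponding relaxation has this property. For a rank one matrix and one choice of the noise, the error of every point of the Tikhonov path is larger by a factor that can reach order $n^{1/10}$.

**Keywords:** iterative regularization, early stopping, matrix completion, singular value thresholding, adversarial noise

**Mathematics Subject Classification:** 65J20, 15A83, 90C25

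## 1 Introduction

A convex regularizer can be used on noisy data in two ways. One can relax the data constraint and solve a penalized problem. Or one can keep the constraint, run an optimization method, and interrupt it. Matet, Rosasco, Villa and Vũ [13] analyzed the second approach for strongly convex regularizers and worst-case noise. They obtained the rate $\delta^{1/2}$, as for Tikhonov regularization, and located the benefit of early stopping in its lower cost.

One of their applications is matrix completion. There dual gradient descent is the singular value thresholding (SVT) algorithm [2], and the relaxation is essentially that of Candès and Plan [3]. In Table 2 of [13], the errors of the accelerated iteration are smaller than the Tikhonov errors by a factor between two and four in every row. The theory in [13] does not distinguish the accuracy of the two approaches. This suggests a question: *in the worst-case noise model of [13], is early stopped SVT more accurate than the relaxation it replaces?*

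We show that it is. Early stopped SVT amplifies the noise by a factor independent of the dimension, and the best Tikhonov solution does not. The main step is a stability estimate for matrices whose dual variable is close to that of the exact solution. Early stopping enforces this closeness.

Section 2 fixes the setting and Section 3 recalls the algorithm. Section 4 contains the results, a comparison with earlier work, and an outline of the argument. Complete proofs are in the supplementary material.

## 2 Problem setting

Let $M=U\Sigma V^T\in\mathbb R^{n\times n}$ have rank $r$ and singular values $\sigma_1\ge\dots\ge\sigma_r>0$. We assume that all rows of $U,V\in\mathbb R^{n\times r}$ have squared norm at most $\mu r/n$. Each entry belongs to the observed set $\Omega$ independently with probability $p$. Let $P_\Omega$ set the other entries to zero, and put
$$X=p^{-1/2}P_\Omega,\qquad y=XM .$$
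The data space consists of the matrices supported on $\Omega$. We are given $\widehat y$ with $\|\widehat y-y\|\le\delta$ in Frobenius norm. The noise may depend on $M$ and $\Omega$ in any way. An error of order $\delta$ is unavoidable, since the noise can be a multiple of $y$.

As in [13], the regularizer is $R_\alpha(W)=\|W\|_*+\frac\alpha2\|W\|^2$. The relaxed problem is
$$\min_W\ \tfrac12\|XW-\widehat y\|^2+\lambda R_\alpha(W).\tag{2.1}$$
For $\lambda=0$ we read (2.1) as the minimization of $R_\alpha$ subject to $XW=\widehat y$.

For the iterative method we take $\tau=1/\alpha\ge\sigma_1$ and set $\kappa=\tau/\sigma_r$. Thus $\kappa$ is the condition number of $M$ when $\tau=\sigma_1$. We assume
$$np\ \ge\ (\mu r)^3\,(C_0\,\kappa\log n)^8,\tag{2.2}$$
where $C_0$ is a sufficiently large absolute constant.

**Notation.** We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_{\rm op}$ for the operator norm. The $i$-th row of $Z$ is $Z_i$, and $\|Z\|_{2,\infty}=\max_i\|Z_i\|$. The letters $C,c$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

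## 3 Iterative regularization for matrix completion

Let $\mathcal S_\tau$ replace each singular value $s$ of a matrix by $(s-\tau)_+$.

> **Dual gradient descent (DGD)**
>
> Let $\widehat v_0=0$. For $t=0,1,\dots$ compute
> $$\widehat W_t=\mathcal S_\tau(X^*\widehat v_t),\qquad \widehat v_{t+1}=\widehat v_t+p\,(\widehat y-X\widehat W_t).$$
> Return $\widehat W_{t_\delta}$, where $t_\delta$ is the first $t$ with $\|X\widehat W_t-\widehat y\|\le2\delta$.

**Remark 3.1 (Connection with SVT).** The iteration is that of [13], with the same step size and with the dual variable multiplied by $-1/\alpha$. In terms of $X^*\widehat v_t$ it is SVT with unit step. It uses neither $r$ nor $\mu$, and it involves no trimming or sample splitting.

## 4 Early stopping versus relaxation

Our main result concerns DGD.

**Theorem 4.1 (Early stopping).** *Assume (2.2). With probability at least $1-C/n$, the following holds for every $\delta>0$ and every $\widehat y$ with $\|\widehat y-y\|\le\delta$. The stopping time satisfies $t_\delta\le C\kappa p^{-1}\log(e+\kappa r\tau/\delta)$, and*
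$$\|\widehat W_{t_\delta}-M\|\ \le\ C\sqrt{\kappa\log(e\kappa\mu r)}\ \delta .\tag{4.1}$$

For comparison, we show that relaxation fails to satisfy such a bound already when $r=\mu=\kappa=1$.

**Theorem 4.2 (Relaxation).** *Let $M=\mathbf 1\mathbf 1^T/n$ and $(C_0\log n)^8\le np\le n^{2/5}$. With probability at least $1-C/n$, for every $0<\delta\le n^{-1/2}(np)^{-1/4}$ there is $\widehat y$ with $\|\widehat y-y\|=\delta$ and the following property. For all $\lambda\ge0$ and $\alpha\in[0,1]$, every solution $W$ of (2.1) satisfies*
$$\|W-M\|\ \ge\ c\,(np)^{1/4}\,\delta .$$

**Discussion and comparison with related work.** On the data of Theorem 4.2, DGD with $\tau=1$ has error at most $C\delta$. For $np=n^{2/5}$, relaxation is therefore worse by a factor $cn^{1/10}$, even if $\lambda$ and $\alpha$ are chosen with knowledge of $M$. The same holds for the constrained program of [3] with any radius, since its nonzero solutions solve (2.1) for some $\lambda$. The case $\lambda=0$, $\alpha=1$ is the limit of DGD, so the stopping is essential.

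The general theory of DGD gives the rate $\delta^{1/2}$ [13], also with the discrepancy principle [8]. For nuclear norm minimization, the bound of [3] is $C\sqrt n\,\delta$ in our normalization. Krahmer and Stöger [11] showed that a factor of this kind is intrinsic to the descent cone. Their examples are feasible points and need not be minimizers. Square root bounds for the related blind deconvolution problem are proved in [10].

Dimension-free bounds are known under restrictions on the noise. Chen et al. [5] treat independent random noise. Kelner et al. [9] give a multistage algorithm with amplification $r^{3/2+o(1)}$, for a noise matrix fixed before the entries are sampled. They need fewer samples than (2.2), and their factor does not involve $\kappa$. Theorem 4.1 allows the noise to be chosen after $\Omega$, and its factor is logarithmic in $r$.

That Bregman iterations avoid the bias of penalization is known in sparse regression [14]. Identification of the low-complexity model by dual methods, at small noise and under a nondegeneracy assumption, is studied in [6]. Our argument for very small $\delta$ is of that type. At larger noise levels the iterates may have rank greater than $r$, and this is the main difficulty.

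**Remark 4.3 (Scope).** We have not optimized the exponents in (2.2). Theorem 4.1 does not cover the accelerated method. Both theorems concern worst-case noise, so they do not explain the Gaussian experiments of [13].

**Sketch of the proof.** As in [13], we compare DGD with its noise-free version. An energy estimate for each row shows that the noise-free iterates are incoherent on average in time. From this we deduce that their dual variables converge geometrically to a strict dual certificate $v^\dagger$. The stability bound of [13] then gives $\|\widehat v_{t_\delta}-v^\dagger\|\lesssim L\delta$, with $L$ logarithmic in $1/\delta$. Monotonicity alone yields an error of order $\sqrt L\,\delta$.

To remove $L$, we must rule out that spurious singular components cancel the main part of the error on $\Omega$. This can happen only on a few rows. Most columns observed in one of these rows are observed in none of the others. On such columns the spurious components *reinforce* the observed error, because $Y^T\mathcal S_\tau(Y)$ is positive semidefinite. Proposition A.4 makes this precise.

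## A Supplementary material

Throughout, $d=np$, $\nu=\mu r$ and $\ell=(d/\nu^3)^{1/8}$. Thus (2.2) says that $\ell\ge C_0\kappa\log n$. Let
$$P_\perp Z=(\mathrm{Id}-UU^T)Z(\mathrm{Id}-VV^T),\qquad P_{\mathcal T}=\mathrm{Id}-P_\perp,\qquad Q=X^*X,$$
and let $\mathcal T$ be the range of $P_{\mathcal T}$. We write $Z_\perp=P_\perp Z$. The set of columns observed in row $i$ is $\Omega_i$. For a set $J$ of indices, $P_J$ is the coordinate projection.

### A.1 The sampling set and the dual problem

**Lemma A.1.** *With probability at least $1-C/n$, the following statements and their transposes hold.*

1. *For all $i$, $\big||\Omega_i|-d\big|\le C\sqrt{d\log n}\le d/2$. The indicator matrix of $\Omega$ satisfies $\|\mathbf 1_\Omega-p\mathbf 1\mathbf 1^T\|_{\rm op}\lesssim\sqrt d$.*
2. *$\|P_{\mathcal T}(Q-\mathrm{Id})P_{\mathcal T}\|_{\rm op}\le1/\ell$.*
3. *Every set $F$ of at most $1/p$ rows satisfies*
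$$\operatorname{ex}(F):=\sum_{i\in F}|\Omega_i|-\Big|\bigcup_{i\in F}\Omega_i\Big|\le5|F|\,(dp|F|+\log n).$$

*Proof.* Item 1 follows from Chernoff's inequality and [12, Theorem 5.2], which gives the operator norm bound when $d\ge\log n$. By [4, Theorem 4.1], the norm in item 2 is at most $C\sqrt{\nu\log n/d}\le1/\ell$ with probability $1-3n^{-2}$.

For item 3, let $|F|=k$. Then $\operatorname{ex}(F)$ is a sum of $n$ independent copies of $(b-1)_+$, where $b$ is binomial with parameters $k,p$. Moreover,
$$\mathbb E\,e^{(b-1)_+}\le1+\sum_{j\ge2}e^{j-1}(kp)^j/j!\le1+5(kp)^2 .$$
So the bound fails for $F$ with probability at most $n^{-5k}$. A union bound concludes. ∎

Item 3 is the unique-neighbor expansion familiar from coding theory [15]. From now on we work on the event of the lemma. Item 2 gives
$$\tfrac12\|Z\|\le\|XZ\|\le2\|Z\|\quad(Z\in\mathcal T),\qquad \|p^{-1}V^TP_{\Omega_i}V-\mathrm{Id}\|_{\rm op}\le1/\ell .\tag{A.1}$$
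Item 1 gives two standard mixing inequalities (compare [1, 7]). For matrices $F,G$ with $n$ rows and the same number of columns,
$$\|(Q-\mathrm{Id})(FG^T)\|_{\rm op}\lesssim\frac n{\sqrt d}\|F\|_{2,\infty}\|G\|_{2,\infty},\tag{A.2}$$
$$\|X(FG^T)\|^2\le\|F\|^2\|G\|^2+\frac{Cn}{\sqrt d}\|F\|_{2,\infty}\|G\|_{2,\infty}\|F\|\|G\| .\tag{A.3}$$
For (A.2), expand the bilinear form over the columns of $F,G$ and apply Cauchy–Schwarz. For (A.3), bound the left side by $p^{-1}\sum_\Omega\|F_i\|^2\|G_j\|^2$ and use item 1.

To a dual variable $v$ we associate
$$Y=X^*v,\qquad W=\mathcal S_\tau(Y),\qquad N=(Y-W)/\tau\in\partial\|\cdot\|_*(W),\qquad H=W-M .$$
We write $W=AB^T$, where $A,B$ are the singular vectors multiplied by the square roots of the singular values. Then $NB=A$, $N^TA=B$ and $\|N\|_{\rm op}\le1$. Up to a constant, the noise-free dual objective is
$$D(v)=\tfrac12\|W\|^2-\langle y,v\rangle+\tau\|M\|_*+\tfrac12\|M\|^2=\tfrac12\|H\|^2+\tau\big(\|M\|_*-\langle N,M\rangle\big).$$
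It is convex, with gradient $XW-y$. Since $\mathcal S_\tau$ is a proximity operator, two dual variables $v,v'$ satisfy
$$\|W-W'\|^2\le\langle v-v',X(W-W')\rangle .\tag{A.4}$$
Hence $\nabla D$ is $p^{-1}$-Lipschitz and the DGD map is nonexpansive. In particular, the norm of the residual is nonincreasing along each run.

Let $(v_t,W_t)$ be the run with data $y$. As in [13], nonexpansiveness gives
$$\|\widehat v_t-v_t\|\le pt\delta.\tag{A.5}$$

If $\operatorname{rank}W\le r$ and $\|H\|\le\sigma_r/2$, then $\sigma_r(W)\ge\sigma_r/2$, and therefore
$$\|(\mathrm{Id}-UU^T)A\|^2,\ \ \|(\mathrm{Id}-VV^T)B\|^2\ \le\ 2\|H\|^2/\sigma_r .\tag{A.6}$$
In that case $\|H_\perp\|\le2\|H\|^2/\sigma_r$. Together with (A.1) and $\|X\|_{\rm op}=p^{-1/2}$, this shows that
$$\operatorname{rank}W\le r,\quad\|H\|\le\sqrt p\,\sigma_r/20\quad\Longrightarrow\quad\|H\|\le3\|XH\| .\tag{A.7}$$

### A.2 Proofs and auxiliary results

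The first lemma shows that monotonicity of the subdifferential survives projection onto $\mathcal T$.

**Lemma A.2.** *Let $W$ be any matrix, $N\in\partial\|\cdot\|_*(W)$ and $\zeta=P_{\mathcal T}N-UV^T$. Then*
$$\tfrac14\sigma_r\|\zeta\|^2\le\|M\|_*-\langle N,M\rangle\le\langle\zeta,W-M\rangle .$$

*Proof.* Put $\Gamma=\mathrm{Id}-U^TNV$, $A_1=U^TA$ and $B_1=V^TB$. The middle term equals $\langle\Gamma,\Sigma\rangle\ge\sigma_r\operatorname{tr}\Gamma$. Also
$$\|\zeta\|^2\le\|NV-U\|^2+\|N^TU-V\|^2\le4\operatorname{tr}\Gamma .$$
This proves the first inequality.

Since $\langle\zeta,M\rangle=-\langle\Gamma,\Sigma\rangle$, the second inequality says that $\langle\zeta,W\rangle\ge0$. From $NB=A$ and $N^TA=B$ we get
$$\langle\zeta,W\rangle=\|A_1-B_1\|^2+\langle\Gamma B_1,A_1-B_1\rangle+\langle\Gamma B_1,B_1\rangle .$$
Because $U^TNV$ is a contraction, the last term is at least $\frac12\|\Gamma B_1\|^2$. The sum is therefore nonnegative. ∎

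The lemma implies $\|\zeta\|\le4\|H\|/\sigma_r$ and
$$\tfrac12\|H\|^2\le D(v)\le5\kappa\|H\|^2 .\tag{A.8}$$

We next control the optimization error.

**Proposition A.3.** *The noise-free sequence $v_t$ converges to a point $v^\dagger$, and*
$$\|v_t-v^\dagger\|\le C\kappa r\tau\,e^{-cpt/\kappa}.$$
*The matrix $Y^\dagger=X^*v^\dagger$ satisfies $Y^\dagger=M+\tau UV^T+Y^\dagger_\perp$ and $\|Y^\dagger_\perp\|_{\rm op}\le\tau/\ell$.*

*Proof.* Let $T=C_1\kappa\log n$, where $C_1$ is fixed in Step 4. We take $C_0$ large compared with $C_1$, so that $T\le\ell$. Put $\rho_t=\|XH_t\|$.

*Step 1: row energy.* For every dual variable,
$$\langle v_i,(XW)_i\rangle=(YW^T)_{ii}=\|W_i\|^2+\tau\|A_i\|^2 .$$
Since $p\|(XW)_i\|^2\le\|W_i\|^2$, it follows that
$$\|v_i-p(XW)_i\|^2\le\|v_i\|^2-2p\tau\|A_i\|^2 .$$
Adding $py_i$ and iterating gives $\|(v_t)_i\|\le pt\|y_i\|$, and then
$$\|(v_{t+1})_i\|^2\le\|(v_t)_i\|^2-2p\tau\|(A_t)_i\|^2+(2t+1)p^2\|y_i\|^2 .$$
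By (A.1), $\|y_i\|^2\le4\tau^2\nu/n$. Summing over time, for $pt\le T$ we obtain
$$p\sum_{s<t}\|(A_s)_i\|^2\le2T^2\tau\nu/n .\tag{A.9}$$
The same bound holds for $B_s$.

*Step 2: comparison with full observation.* We have $Y_t=QZ_t$, where $Z_t=p\sum_{s<t}(M-W_s)$. Concatenating the factors of the summands and using (A.2) and (A.9) gives
$$\|Y_t-Z_t\|_{\rm op}\le\eta:=CT^2\tau\nu/\sqrt d\qquad(pt\le T).$$
Define $\bar Z_0=0$, $\bar W_t=\mathcal S_\tau(\bar Z_t)$ and $\bar Z_{t+1}=\bar Z_t+p(M-\bar W_t)$. These matrices are diagonal in the bases $U,V$. Each diagonal entry of $\bar Z_t$ is at least $\tau$ once $pt\ge\kappa$. From then on, $\bar W_t-M$ is multiplied by $1-p$ at every step.

Put $\Delta_t=Z_t-\bar Z_t$ and $K_t=W_t-\bar W_t$. If $\operatorname{rank}W_t\le r$, firm nonexpansiveness of $\mathcal S_\tau$ gives
$$\|K_t\|^2\le\langle K_t,\Delta_t\rangle+\sqrt{2r}\,\eta\|K_t\| .$$
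Consequently $\|\Delta_{t+1}\|^2=\|\Delta_t-pK_t\|^2\le\|\Delta_t\|^2+2pr\eta^2$. Note that $\sqrt{Tr}\,\eta\lesssim\tau\ell^{-3/2}$. Induction now shows, for $pt\le T$, that $\|\Delta_t\|^2\le2ptr\eta^2$ and
$$\|Y_t-\bar Z_t\|_{\rm op}\le\frac\tau{2\ell},\qquad\operatorname{rank}W_t\le r,\qquad\|K_t\|\le\frac\tau{2\ell}.\tag{A.10}$$
In particular, $\|H_t\|\le\sigma_r/100$ for $t_0\le t\le T/p$, where $pt_0\le\kappa+2+\log(200\kappa\sqrt r)$.

*Step 3: the residual controls the error.* Let $m=\lceil1/p\rceil$, $t_1=\lfloor T/p\rfloor-m$ and $t_0\le t\le t_1$. Let $\bar H$ be the average of $H_s$ over $t\le s<t+m$, and let $h$ be the largest of the norms $\|H_s\|$ in this window. By (A.4), $\|H_s-H_t\|\le2\rho_t$ there. Thus $h\le\|\bar H\|+4\rho_t$.

We can write $\bar H_\perp=FG^T$, where $F$ concatenates the matrices $m^{-1/2}(\mathrm{Id}-UU^T)A_s$ and $G$ is defined likewise. By (A.6) and (A.9),
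$$\|F\|^2,\|G\|^2\le2h^2/\sigma_r,\qquad\|F\|_{2,\infty}^2,\|G\|_{2,\infty}^2\lesssim T^2\tau\nu/n .$$
Since $T^2\kappa\nu/\sqrt d\le1/\ell$, inequality (A.3) gives $\|X\bar H_\perp\|\le h/10$. Also $\|\bar H_\perp\|\le h/10$ and $\|X\bar H\|\le\rho_t$. Hence (A.1) yields $\|\bar H\|\le2\rho_t+3h/10$, and so
$$\|H_t\|\le9\rho_t .\tag{A.11}$$

*Step 4: convergence.* Whenever (A.11) holds, the descent lemma and (A.8) give
$$D(v_{t+1})\le D(v_t)-\tfrac p2\rho_t^2\le\Big(1-\frac p{810\kappa}\Big)D(v_t).$$
We also have $D(v_{t_0})\le\tau^2$ and $\rho_s\le\rho_0\le2\sqrt r\,\tau$. Monotonicity of the residual and the descent lemma give $\rho_s^2\le2D(v_{s-m})$ for $s\ge m$. So, if (A.11) holds at the times $t_0,\dots,t-1$, then
$$\rho_s\le Cr\tau e^{-cps/\kappa}\quad(s\le t),\qquad\|H_t\|\le Cr\tau e^{-cpt/\kappa},\tag{A.12}$$
with constants independent of $C_1$.

Since $\kappa,r\le n$, we can fix $C_1$ so that $t_1\ge t_0$ and so that, for $t>t_1$, (A.12) implies $\|v_t-v_{t_1}\|\le\tau n^{-3}$ and $\|H_t\|\le\tau n^{-3}$. Then (A.10) gives $\|Y_t-\bar Z_{t_1}\|_{\rm op}\le\tau/\ell$. Thus $\operatorname{rank}W_t\le r$, and (A.7) gives (A.11) at time $t$.

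By induction, (A.12) holds for all $t\ge t_0$. Summing the steps $p\rho_s$ proves convergence at the stated rate. In the limit, $\mathcal S_\tau(Y^\dagger)=M$ and $\|Y^\dagger-\bar Z_{t_1}\|_{\rm op}\le\tau/\ell$. This gives the claims on $Y^\dagger$. ∎

Let $N^\dagger=(Y^\dagger-M)/\tau$. Since $\|N^\dagger_\perp\|_{\rm op}\le\frac12$, every dual variable satisfies
$$\langle N-N^\dagger,H\rangle\ge\|W\|_*-\langle N^\dagger,W\rangle\ge\tfrac12\|H_\perp\|_* .$$
Therefore
$$\|H\|^2+\tfrac\tau2\|H_\perp\|_*\le\langle Y-Y^\dagger,H\rangle\le\|v-v^\dagger\|\,\|XH\| .\tag{A.13}$$
The next result is the main stability estimate. It improves the factor $\sqrt L$ given by (A.13) to one independent of $L$.

**Proposition A.4.** *Let $1\le L\le\ell$ and $0<\delta\le\tau/(10L^5\nu^2)$. If $\|v-v^\dagger\|\le L\delta$ and $\|XH\|\le\delta$, then $\|H\|\le C\sqrt\kappa\,\delta$.*

*Proof.* The matrix $E=Y-Y^\dagger=H+\tau(N-N^\dagger)$ is supported on $\Omega$. By the assumptions and (A.13),
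$$\|H\|^2\le L\delta^2,\qquad\|H_\perp\|_*\le2L\delta^2/\tau\le\delta,\qquad\|E\|\le L\delta/\sqrt p,\qquad\|E\|_{\rm op}\le3\tau.\tag{A.14}$$
Set $h=\|P_{\mathcal T}H\|$, $\omega=\|P_{\mathcal T}E\|$ and $\Theta=\langle P_{\mathcal T}E,H\rangle$. We have $P_{\mathcal T}E=P_{\mathcal T}H+\tau\zeta$, so Lemma A.2 gives $\Theta\ge h^2+\tau\sigma_r\|\zeta\|^2/4$. It follows that
$$h^2\le\Theta,\qquad h\le\omega,\qquad\omega^2\le8\kappa\Theta .$$
It therefore suffices to prove that
$$\Theta\lesssim\omega\delta+\delta^2.\tag{A.15}$$
Put $x=HV$, $x'=H^TU$, $z=EV$ and $z'=E^TU$. The first two have norm at most $h$, the last two have norm at most $\omega$, and
$$\Theta=\langle z,x\rangle+\langle z',x'\rangle-\langle U^Tz,U^Tx\rangle .$$

*Step 1: small rows.* Let $\theta=\tau\sqrt p/(L\sqrt\nu)$, $I=\{i:\|x_i\|>\theta\}$ and $I'=\{j:\|x'_j\|>\theta\}$. By (A.14),
$$p|I|,\ p|I'|\ \le\ L^3\nu\,\delta^2/\tau^2\ \le\ 1/(100L^7\nu^3).\tag{A.16}$$
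Let $x^\circ$ be $x$ with the rows in $I$ set to zero. Then
$$\|x^\circ\|^2=\langle X(x^\circ V^T),XH\rangle-\langle(Q-\mathrm{Id})(x^\circ V^T),P_{\mathcal T}H+H_\perp\rangle .$$
Lemma A.1, (A.2) and (A.14) bound the right side by
$$2\|x^\circ\|\delta+\frac{\|x^\circ\|h}{\ell}+\frac{Cn}{\sqrt d}\,\theta\sqrt{\frac\nu n}\;\frac{L\delta^2}\tau\ \lesssim\ \|x^\circ\|\delta+\delta^2 .$$
Thus $\|x^\circ\|\lesssim\delta$. In the same way, the rows of $x'$ outside $I'$ have total norm $\lesssim\delta$. Moreover, $\|U^Tx\|\le\|x^\circ\|+h\sqrt{|I|\nu/n}\lesssim\delta$.

By the symmetry between rows and columns, (A.15) is reduced to
$$\langle P_Iz,x\rangle\lesssim\omega\delta+\delta^2.\tag{A.17}$$
We may assume that $I\neq\emptyset$.

*Step 2: private columns.* We construct disjoint sets $J_i\subset\Omega_i$ for $i\in I$, with union $J$, such that:

- (a) every row $k$ has at most $d/(L^4\nu)$ observed entries in $\bigcup_{i\ne k}J_i$;
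- (b) $J\cap I'=\emptyset$, and the columns of $E$ indexed by $J$ have squared norm at most $L^2\nu\tau^2/d$;
- (c) the numbers $m_i=|\Omega_i\setminus J_i|$ satisfy $\sum_{i\in I}m_i\lesssim\beta:=n\delta^2/(\nu\tau^2)$.

We have $\log n\le d/(C_0L^7\nu^3)$. So (A.16) and Lemma A.1 give
$$\operatorname{ex}(F)<|I|d/(L^7\nu^3)\le\beta\qquad\text{whenever }|F|\le2|I| .$$
Start with $J_i$ equal to the set of columns observed in row $i$ and in no other row of $I$. At this stage $\sum m_i\le2\operatorname{ex}(I)\le2\beta$, and (a) holds for $k\in I$.

Call a row *crowded* if it violates (a). Adding $q\le|I|$ crowded rows to $I$ raises $\operatorname{ex}$ by at least $qd/(L^4\nu)$. Hence there are fewer than $|I|/(L^3\nu^2)$ crowded rows. Delete from the sets $J_i$ all columns observed in a crowded row. By (A.16) there are at most $2\beta$ of them.

Finally, delete the columns that violate (b). By (A.14) and (A.16) there are at most $2\beta$ of these. Each deleted column lay in at most one $J_i$, so (c) holds.

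*Step 3: the sign of the spurious part.* Define
$$\Pi_i=p^{-1}P_{J_i}VV^TP_{J_i},\qquad\Pi=\sum_{i\in I}\Pi_i .$$
Disjointness and (A.1) give $0\preceq\Pi\preceq2\,\mathrm{Id}$ and $\|\Pi V\|_{\rm op}\le2\sqrt{2p|I|}\le1/L$.

Let $\Xi$ have rows $E_i\Pi_i$ for $i\in I$, and zero rows otherwise. It is supported on $\Omega$. For $b\in\mathbb R^n$, the $k$-th entry of $(E\Pi-\Xi)b$ is the sum of $E_{kj}(\Pi b)_j$ over $j\in\Omega_k\cap\bigcup_{i\neq k}J_i$. By Cauchy–Schwarz, (a) and (b),
$$\|(E\Pi-\Xi)b\|^2\le\frac d{L^4\nu}\cdot\frac{L^2\nu\tau^2}d\,\|\Pi b\|^2\le\frac{4\tau^2}{L^2}\|b\|^2 .$$
Let $P=\mathrm{Id}-VV^T$. Since $YP\Pi=E\Pi-EVV^T\Pi+Y^\dagger_\perp\Pi$, we obtain
$$\|YP\Pi-\Xi\|_{\rm op}\le7\tau/L.\tag{A.18}$$

Both $Y^TW$ and $P\Pi P$ are positive semidefinite. Using $WP=H_\perp+Ux'^TP$ and $U^TYP=z'^TP$, we get
$$0\le\langle YP\Pi P,W\rangle=\langle YP\Pi,H_\perp\rangle+\langle Pz',\Pi Px'\rangle .$$
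Because $J\cap I'=\emptyset$, Step 1 gives $\|\Pi Px'\|\le\|\Pi x'\|+h/L\lesssim\delta$. Combining this with (A.18) and (A.14), we conclude that
$$-\langle\Xi,H_\perp\rangle\lesssim\omega\delta+\delta^2.\tag{A.19}$$

*Step 4: testing against the observations.* Let $\tilde z$ have rows $E_iP_{J_i}V$ for $i\in I$, and zero rows otherwise. Then $\Xi_i=p^{-1}\tilde z_iV^TP_{J_i}$. For $i\in I$ we have
$$\|\tilde z_i-z_i\|\le3\tau\sqrt{m_i\nu/n},\qquad\|\tilde z_i\|\le3\tau\sqrt{2p}.$$
The matrix $G_i=p^{-1}V^TP_{\Omega_i\setminus J_i}V$ has operator norm at most $\min\{2,m_i\nu/d\}\le\sqrt{2m_i\nu/d}$. Hence $\|\tilde z_iG_i\|\le6\tau\sqrt{m_i\nu/n}$.

Now $(\Xi V)_i=\tilde z_i(p^{-1}V^TP_{\Omega_i}V-G_i)$. So (c) and (A.1) give
$$\|\Xi V-P_Iz\|\lesssim\delta+\omega/\ell,\qquad\sqrt p\,\|\Xi\|\lesssim\omega+\delta .$$
The rows of $\Xi$ have disjoint supports, so $\|U^T\Xi\|\le\sqrt{\nu/n}\,\|\Xi\|\lesssim\sqrt{\nu/d}\,(\omega+\delta)$.

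Decompose $H=xV^T+Ux'^TP+H_\perp$. By (A.19) and $h\sqrt{\nu/d}\le\delta$,
$$\langle\Xi V,x\rangle=\sqrt p\,\langle\Xi,XH\rangle-\langle U^T\Xi,x'^TP\rangle-\langle\Xi,H_\perp\rangle\lesssim\omega\delta+\delta^2 .$$
Replacing $\Xi V$ by $P_Iz$ costs at most $C(\delta+\omega/\ell)h\lesssim\omega\delta$. This proves (A.17). ∎

We can now prove the two theorems.

**Proof of Theorem 4.1.** By Proposition A.3, there is an integer $s$ with
$$1\le ps\lesssim\kappa\log(e+\kappa r\tau/\delta)$$
such that $\|v_t-v^\dagger\|\le\delta$ for $t\ge s$. We let the noisy iteration continue past $t_\delta$. By (A.5), $\|\widehat v_t-v^\dagger\|\le(pt+1)\delta$ for $t\ge s$.

The noisy run is gradient descent on $\widehat D(v)=D(v)-\langle\widehat y-y,v-v^\dagger\rangle$, and $\widehat D(v^\dagger)=0$. The usual rate of gradient descent relative to the point $v^\dagger$, and the inequality $D\ge0$, give
$$\widehat D(\widehat v_{2s})\le\frac{\|\widehat v_s-v^\dagger\|^2}{2ps}\le2ps\delta^2,\qquad\widehat D(\widehat v_{7s})\ge-8ps\delta^2 .$$
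By the descent lemma and monotonicity of the residual, $\frac52ps\|X\widehat W_{7s}-\widehat y\|^2\le10ps\delta^2$. Hence $t_\delta\le7s$.

Between $t_\delta$ and $7s$ every dual step has length at most $2p\delta$. With $L=8ps$, $v=\widehat v_{t_\delta}$ and $H=\widehat W_{t_\delta}-M$, we therefore have
$$\|v-v^\dagger\|\le3L\delta,\qquad\|XH\|\le3\delta,\qquad\|H\|\le3\sqrt L\,\delta,$$
the last by (A.13). We distinguish three cases.

- Suppose $3\delta>\tau/(10L^5\nu^2)$. Then $L\lesssim\kappa\log(e+30\kappa\nu^3L^5)$, which forces $L\lesssim\kappa\log(e\kappa\nu)$. The bound $\|H\|\le3\sqrt L\,\delta$ gives (4.1).
- Suppose $3\delta\le\tau/(10L^5\nu^2)$ and $\delta\ge\tau n^{-3}$. Then $L\lesssim\kappa\log n$, so $L\le\ell$. Proposition A.4, applied with $3\delta$, gives $\|H\|\lesssim\sqrt\kappa\,\delta$.
- Suppose $\delta<\tau n^{-3}$. Then $L\delta\lesssim\kappa\tau n^{-3}\log n$, so $3L\delta\le\tau n^{-2}$. Hence $\|Y-Y^\dagger\|_{\rm op}\le\tau/2$ and $\operatorname{rank}\widehat W_{t_\delta}\le r$. Now (A.7) gives $\|H\|\le9\delta$. ∎

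**Proof of Theorem 4.2.** Put $u=\mathbf 1/\sqrt n$, $\theta=d^{-1/4}$ and $G=(1+\alpha)uu^T$. The subdifferential $\partial R_\alpha(M)$ consists of the matrices $G+Z_\perp$ with $\|Z_\perp\|_{\rm op}\le1$.

*Step 1: the noise.* Let $J=\Omega_1$, fix $j_0\in J$, and put $J'=J\setminus\{j_0\}$. Condition on $J$, with $|J|\le2d$. For $j\in J$, each row $i\neq1$ satisfies $\Omega_i\cap J=\{j\}$ independently with probability at least $p/2$. So, with probability $1-C/n$, every $j\in J'$ has such a row $i(j)$. Let $I'$ be the set of these rows, and let $I=I'\cup\{1\}$.

Writing $e_i$ for the coordinate vectors, define
$$S=-e_1e_{j_0}^T+\sum_{j\in J'}e_{i(j)}e_j^T,\qquad E=-(1+\theta)e_1e_{j_0}^T+\theta^2\sum_{j\in J'}e_{i(j)}e_j^T .$$
Then $1\le\|E\|\le3$ and $\langle S,E\rangle\lesssim\sqrt d$. We take $\widehat y=y+sXE$, where $s=\delta\sqrt p/\|E\|$.

Suppose that a solution $W=M+H$ of (2.1) has $\|H\|\le c_1d^{1/4}\delta$, where $c_1$ is a small absolute constant. Since $C_0$ is large, we may assume $c_1d^{1/4}\ge1$. Note that
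$$\|H\|\le c_1/\sqrt n,\qquad(\delta+\|H\|)/\sqrt n\lesssim c_1\theta s .$$
By optimality there is $Y=N+\alpha W$, supported on $\Omega$, with $N\in\partial\|\cdot\|_*(W)$ and
$$P_\Omega H=sE-p\lambda Y.\tag{A.20}$$

*Step 2: constraints on $Y$ and $\lambda$.* Lemma A.2 gives $\|P_{\mathcal T}Y-G\|\le5\|H\|$. Hence $\sum_jY_{1j}\ge\frac12$ and $u^TYu\ge\frac12$.

Let $a=e_1+\theta\mathbf 1_{I'}$ and $b=-e_{j_0}+\theta\mathbf 1_{J'}$. The choice of the rows $i(j)$ gives
$$a^TYb=\langle Y,E\rangle+\theta\sum_jY_{1j}.$$
On the other hand, $a^TNb\le\|a\|\|b\|=\langle S,E\rangle-\theta$, and $|a^TWb|\lesssim d^{3/2}/n+\sqrt{d/n}=o(\theta)$. Therefore
$$\langle Y,E\rangle\le\langle S,E\rangle-\theta.\tag{A.21}$$

Monotonicity gives $\langle Y-G,H\rangle\ge0$. With (A.20) and (A.21), this yields $p\lambda\|Y\|^2\lesssim s\sqrt d+\|H\|\lesssim\delta+\|H\|$. Also $\frac12\le u^TYu\le\sqrt{2p}\,\|Y\|$. Thus $\lambda\lesssim\delta+\|H\|$. Since $d\le n^{2/5}$, for small $c_1$ we obtain
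$$\lambda/\sqrt n\lesssim c_1\theta s,\qquad p\lambda\le\theta^2s/2.\tag{A.22}$$

*Step 3: a certificate for $M$.* Let $\mathcal L$ be the symmetric matrix that maps $(f,g)\in\mathbb R^{2n}$ to the row and column sums of $P_\Omega(f\mathbf 1^T+\mathbf 1g^T)$. It annihilates $(\mathbf 1,-\mathbf 1)$. By Lemma A.1, its spectrum on the orthogonal complement lies in $[d/2,3d]$.

The matrix $\mathcal K=\mathrm{Id}-\mathcal L/(4d)$ is nonexpansive in the maximum norm. The vector $q=\mathbf 1-\mathcal L\mathbf 1/(2d)$ lies in that complement, and $\|q\|_\infty\lesssim\sqrt{\log n/d}$. Hence
$$\|\mathcal K^kq\|_\infty\le\min\{1,\sqrt{2n}\,(7/8)^k\}\,\|q\|_\infty .$$
It follows that $(f,g)=\mathbf 1/(2d)+(4d)^{-1}\sum_{k\ge0}\mathcal K^kq$ solves $\mathcal L(f,g)=\mathbf 1$ and has maximum norm at most $1/d$.

Put $Z_0=(1+\alpha)(f\mathbf 1^T+\mathbf 1g^T)\in\mathcal T$ and $Y_0=P_\Omega Z_0$. Then
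$$P_{\mathcal T}Y_0=G,\qquad\|Z_0\|\lesssim1/p,\qquad\|Y_0-G\|_{\rm op}\le\|Y_0-pZ_0\|_{\rm op}\lesssim d^{-1/2}.$$

*Step 4: aligning the certificate with the noise.* Let $F_1$ have entries $1/|\Omega_i|$ at the observed positions of each row $i\in I'$, and zeros elsewhere. Define $F_2$ in the same way for the columns in $J'$. By Lemma A.1, both have operator norm $\lesssim d^{-1/2}$. So does $F_3=P_I(Y_0-F_1-F_2)P_J$. For a large absolute constant $C_2$, put
$$Y^\sharp=(1-C_2/d)S+Y_0-F_1-F_2-F_3 .$$
This matrix is supported on $\Omega$, and we claim that
$$\|Y^\sharp-S-Y_0\|\lesssim1,\qquad\|P_{\mathcal T}Y^\sharp-G\|\lesssim n^{-1/2},\qquad\|Y^\sharp_\perp\|_{\rm op}\le1.\tag{A.23}$$

The first bound holds because each $F_k$ has rank at most $2d$.

For the second, note that $(S-F_1)\mathbf 1=-e_1$. Also $\|F_2\mathbf 1\|+\|F_3\mathbf 1\|\lesssim1$, since these matrices have at most $2d$ nonzero columns. Thus $\|(Y^\sharp-Y_0)\mathbf 1\|\lesssim1$, and likewise for the transpose.

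For the third, split $Y^\sharp-G$ into blocks along $I$ and $J$. The $I\times J$ block has operator norm at most $1-C_2/d+4d/n$. The other three have operator norm at most $Cd^{-1/2}$, with $C$ independent of $C_2$. The $2\times2$ matrix of these bounds has norm at most $1$ when $C_2$ is large.

*Step 5: contradiction.* Let $\Delta=Y^\sharp-Y$. Since $G+Y^\sharp_\perp\in\partial R_\alpha(M)$, monotonicity and (A.23) give
$$\langle\Delta,H\rangle\le\langle P_{\mathcal T}Y^\sharp-G,H\rangle\lesssim c_1\theta s.\tag{A.24}$$
On the other hand, (A.20) gives
$$\langle\Delta,H\rangle=\langle\Delta,sE-p\lambda S\rangle+p\lambda\big(\|\Delta\|^2-\langle\Delta,Y^\sharp-S-Y_0\rangle\big)-p\lambda\langle P_{\mathcal T}\Delta,Z_0\rangle .$$
We have $\|P_{\mathcal T}\Delta\|\lesssim n^{-1/2}$ and $p\le n^{-1/2}$. By (A.22) and (A.23), the last two terms together are at least $-C\lambda/\sqrt n\ge-Cc_1\theta s$.

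For the first term, $|Y_{ij}|\le1+1/d$ implies $S_{ij}\Delta_{ij}\ge-C/d$ on the support of $S$. By (A.22), the matrix $sE/2-p\lambda S$ has the signs of $S$, and the absolute values of its entries sum to at most $Cs\sqrt d$. Using (A.21), we get
$$\langle\Delta,sE-p\lambda S\rangle\ge\tfrac s2\langle\Delta,E\rangle-Cs/\sqrt d\ge\tfrac12\theta s-C\theta^2s .$$
For $c_1$ small and $d$ large, this contradicts (A.24). ∎
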